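# Stabilized SQP and Constraint Scaling: Sharp Limits on Local Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The step of a conventional sequential quadratic programming (SQP) method is unchanged when the constraints $c(x)=0$ are replaced by $Tc(x)=0$ with $T$ nonsingular. Stabilized SQP methods, which need no constraint qualification, lack this property. This paper determines how much of the loss is unavoidable. A problem satisfying the second-order sufficient conditions is assumed to be presented with an unknown $T$ such that $\|T\|,\|T^{-1}\|\le K$.

For the local step of Gill, Kungurtsev and Robinson with regularization exponent $\gamma$, the radius within which one step reduces the error by a fixed factor can be as small as $O(K^{-1-2/\gamma})$. The best worst-case radius for any step computed from the same data and from $K$ is shown to be $\Theta(K^{-2})$. If $p\ge2$ Lipschitz-continuous derivatives of the constraints are available, it is $\Theta(K^{-2/p})$. Both radii are attained by a quadratically convergent method with strictly convex subproblems. For fixed $p\ge2$ and a fixed number $n$ of variables, reducing a small error $\delta$ by a factor of four takes $\Theta\big((1+\delta^pK^2)^{n/(p+1)}\big)$ evaluations in the worst case. The lower bound holds for randomized methods and needs only one redundant constraint.

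Finally, consider analytic constraints for which at most $k$ independent combinations have zero gradient and Hessian at the solution. A locally contracting step that is independent of $T$ exists for this class if and only if it may use at least $k+2$ derivatives of the constraints.

## 1. Introduction

Stabilized sequential quadratic programming (sSQP) methods are Newton-type methods for problems whose active-constraint gradients may be linearly dependent. The problem considered here is

$$
\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. Let $L(x,y)=f(x)-y^Tc(x)$, and let $\nabla L$ and $H$ be its gradient and Hessian with respect to $x$.

At a point $(x,y)$, an sSQP method replaces the linearized constraints of conventional SQP by

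$$
c(x)+J(x)d+\mu(y_+-y)=0, \tag{1.1}
$$

where $d$ is the primal step, $y_+$ is the new multiplier, and $\mu>0$ is computed from an optimality residual $r$. The method is due to Wright [15]. Hager [7] removed the need for a constraint qualification and for strict complementarity, and Fernández and Solodov [5] showed that the second-order sufficient conditions alone give fast local convergence. Izmailov and Solodov [10] weakened these conditions for equality constraints. More recently, Hang and Sarabi [9] extended the theory to composite problems, and Wu, Wang and Hu [16] obtained primal Q-quadratic convergence by correcting the multipliers.

Gill, Kungurtsev and Robinson [6] incorporate (1.1) in a globally convergent method with strictly convex subproblems. Near a solution they fix an estimated active set and take $\mu=r^\gamma$, with $0<\gamma<1$. Their local analysis is organized around an estimate of order $1+\gamma$ for the error after one step.

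Each of these results concerns a neighborhood of unspecified size. For conventional SQP at a nondegenerate solution, the size does not depend on how the equality constraints are written, because the primal step is the same for $c$ and for $Tc$ (cf. Deuflhard and Heindl [3]). By contrast, (1.1) changes even with the units of a single constraint. It is natural to try to repair this by automatic scaling, as in Wächter and Biegler [14], or by a matrix in place of $\mu$, as used for another purpose by Izmailov and Uskov [11]. We are not aware of earlier limits on what such repairs can achieve.

Suppose that the constraints have been multiplied by an unknown $T$ with $\|T\|,\|T^{-1}\|\le K$. The following results are proved under the second-order sufficient conditions, without a constraint qualification or strict complementarity. Constants may depend on $n$, on $p$, and on bounds for the unscaled problem.

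(i) The radius within which the step of [6] reduces the error by a factor of four can be $O(K^{-1-2/\gamma})$. This is $O(K^{-5})$ for the value $\gamma=\frac12$ used in the experiments of [6], and $O(K^{-3})$ for the classical choice $\mu=r$.

(ii) The best worst-case radius for a step that uses $K$ and $p$ derivatives of the constraints is $\Theta(K^{-2/p})$. Thus, with the information used in [6], the exponent can be improved to $2$ and no further.

(iii) For $p\ge2$, and constraints with a Lipschitz bound on the $p$th derivative, a bounded number of additional evaluations cannot change this exponent. Reducing a small error $\delta$ to $\delta/4$ takes $\Theta\big((1+\delta^pK^2)^{n/(p+1)}\big)$ evaluations. Even for diagonal $T$, the number is exponential in $n$ once $\delta\ge K^{-2/p}$.

(iv) No step based on $c$, $J$, $g$ and $H$ can be both independent of $T$ and locally contracting, even for quadratic problems with one variable and one constraint. For analytic constraints, exactly $k+2$ derivatives are needed, where $k$ bounds the second-order corank defined in Section 3.

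Section 2 defines two algorithms, and Section 3 analyzes them. The lower bounds are in Section 4. An inequality for spaces of analytic functions is proved in the Appendix. All results are local, and no convergence theorem of [6] is used.

### 1.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms that it induces on matrices and multilinear forms. The $j$th derivative of $\varphi$ is $D^j\varphi$, and $\|D^j\varphi\|_{\rm Fr}$ is the Euclidean norm of its array of entries. For an index set $\mathcal F$, the quantities $x_{\mathcal F}$, $J_{\mathcal F}$ and $H_{\mathcal F}$ are the corresponding subvector, column submatrix and principal submatrix. The pseudoinverse of $Z$ is $Z^\dagger$.

### 1.2. Background

A first-order KKT pair $(x^*,y^*)$ is a zero of

$$
r(x,y)=\big\|\big(c(x),\ \min(x,\nabla L(x,y))\big)\big\|.
$$

Let $\mathcal A^*=\{i:x_i^*=0\}$, let $\mathcal F^*$ be its complement, and put $J^*=J(x^*)$ and $H^*=H(x^*,y^*)$. Define

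$$
\mathcal C=\{d:\ d_{\mathcal A^*}\ge0,\ \nabla L(x^*,y^*)^Td=0\}.
$$

The second-order sufficient conditions (SOSC) hold if $d^TH^*d>0$ for every nonzero $d\in\mathcal C$ with $J^*d=0$. The next definition records the constants on which a local analysis depends.

**Definition 1.1.** Let $p\ge1$ be an integer and $M\ge1$. Problem (NP), with a KKT pair $(x^*,y^*)$ satisfying the SOSC, is a *reference problem with constant $M$* if the following hold on the ball $\|x-x^*\|\le1/M$.

(i) The function $H(\cdot,y^*)$ is bounded by $M$ and is $M$-Lipschitz. So are the derivatives of $y^Tc$ of orders $1,\dots,\max(p,2)$, for every unit vector $y$.

(ii) The positive components of $x^*$, the nonzero singular values of $J^*_{\mathcal F^*}$, and the eigenvalues of $[H^*+MJ^{*T}J^*]_{\mathcal F^*}$ are at least $1/M$.

(iii) If $x\ge0$ and $\|y-y^*\|\le1/M$, then

$$
\|x-x^*\|\le M\,r(x,y),\qquad \|x-x^*\|^2\le M\big(L(x,y^*)+M\|c(x)\|^2-f(x^*)\big). \tag{1.2}
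$$

Every problem that satisfies the SOSC and has the smoothness in (i) is a reference problem for some $M$. The first inequality in (1.2) is the standard error bound implied by the SOSC (see [8] and [9, Proposition 3.1]). By compactness, $H^*+MJ^{*T}J^*$ is positive on $\mathcal C\setminus\{0\}$ for large $M$. This gives the eigenvalue bound. It also gives second-order sufficiency for minimizing $L(\cdot,y^*)+M\|c\|^2$ over $x\ge0$, and hence the quadratic growth in (1.2) [2]. For $p\le2$, the smoothness in (i) is that assumed in [6].

Let $\mathcal T_K=\{T:\|T\|\le K,\ \|T^{-1}\|\le K\}$, where $K\ge1$. A method is given the *scaled problem*, with constraints $Tc(x)=0$ and $x\ge0$, but it is not given $T$. The point $(x,y)$ of the reference problem corresponds to the point $(x,T^{-T}y)$ of the scaled problem. Errors are always measured in the reference problem.

**Definition 1.2.** A *step rule of order $p$* is any function that returns a point $x_+$ from the values

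$$
x,\quad y,\quad g(x),\quad H(x,y),\quad c(x),\ Dc(x),\ \dots,\ D^pc(x)
$$

of the problem given to it. The rule may depend on $K$ and need not be continuous. Its *radius* on a reference problem is the supremum of the $\rho\ge0$ such that

$$
\|x_+-x^*\|\le\tfrac14\|(x-x^*,y-y^*)\| \tag{1.3}
$$

for all $T\in\mathcal T_K$ and all $(x,y)$ with $x\ge0$ and $0<\|(x-x^*,y-y^*)\|\le\rho$. A rule is *invariant* if it does not use $K$ and returns the same $x_+$ for every nonsingular $T$.

A superlinear one-step estimate in terms of the distance to the primal-dual solution set implies (1.3) near $(x^*,y^*)$.

## 2. Two Stabilized SQP Algorithms

The algorithms are described in terms of the problem given to them. Both solve the equality-constrained local subproblem of [6], with $\mu$ replaced by a matrix.

### 2.1. Definition of the regularization matrix

For $\tau\ge0$, define the positive-semidefinite $m\times m$ matrix $G(x)$ by

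$$
y^TG(x)y=\sum_{j=0}^p\|D^j(y^Tc)(x)\|_{\rm Fr}^2+\tau^2\|y\|^2. \tag{2.1}
$$

For $p=1$ this is $G=cc^T+JJ^T+\tau^2I$. Given such a matrix $G$, write $\|y\|_G=(y^TGy)^{1/2}$. Choose a matrix $E$ with $\operatorname{rank}G$ columns such that $E^TGE=I$. The normalized constraint values and Jacobian at $x$ are $\hat c=E^Tc(x)$ and $\hat J=E^TJ(x)$.

### 2.2. Definition of the subproblem

Following Facchinei, Fischer and Kanzow [4] and the $\epsilon$-active set of [6], the active bounds are estimated by

$$
\mathcal A=\{i:\ x_i\le\hat r^{1/2}\},\qquad \hat r=\big\|\big(\hat c,\ \min(x,\nabla L(x,y))\big)\big\|. \tag{2.2}
$$

Given $\mathcal A$ and its complement $\mathcal F$, let

$$
\theta(x,y)=\|[\nabla L(x,y)]_{\mathcal F}\|+\|\hat c\|+\|x_{\mathcal A}\|. \tag{2.3}
$$

For $\mu>0$, the step $d$ is the solution of

$$
\underset{d}{\text{minimize}}\ \ \nabla L(x,y)^Td+\tfrac12d^TH(x,y)d+\frac1{2\mu}\|\hat c+\hat Jd\|^2\quad\text{subject to}\quad d_{\mathcal A}=-x_{\mathcal A}. \tag{2.4}
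$$

The new point is

$$
x_+=x+d,\qquad y_+=y+Eq,\qquad q=-(\hat c+\hat Jd)/\mu. \tag{2.5}
$$

If $G$ is nonsingular, this gives (1.1) with $\mu G$ in place of $\mu$. If (2.4) is not strictly convex, the point is left unchanged.

### 2.3. Algorithm summary

**Algorithm A** (for $p\ge1$ and known $K$). Set $\tau=1/K$ and $R=K^{-2/p}$.

1. Compute $G$, $E$ and $\mathcal A$ at the initial point $(x_0,y_0)$, and keep them fixed.
2. At $(x_j,y_j)$, stop if $\theta(x_j,y_j)=0$. Otherwise, obtain $(x_{j+1},y_{j+1})$ from (2.4)–(2.5) with $\mu=\theta(x_j,y_j)/R$, and repeat.

**Algorithm B** (for $p\ge2$). Set $\tau=0$, and keep the initial multiplier $y_0$ fixed. An iteration at $x$ has three steps.

1. Compute $G$, $E$ and $\mathcal A$ at $(x,y_0)$. Put $Z=\hat J_{\mathcal F}$ and $b=[\nabla L(x,y_0)]_{\mathcal F}$.
2. Define $y(\mu)=y_0+E(ZZ^T+\mu I)^{-1}Zb$. Find $\mu>0$ such that $\theta(x,y(\mu))=\mu$, and stop if there is none.
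3. Solve (2.4) with this $\mu$ and $y=y(\mu)$, and set $x_+=x+d$.

In Step 2 of Algorithm B,

$$
\theta(x,y(\mu))=\mu\|(Z^TZ+\mu I)^{-1}b\|+\|\hat c\|+\|x_{\mathcal A}\|. \tag{2.6}
$$

Hence $\theta(x,y(\mu))/\mu$ is either identically zero or strictly decreasing, and there is at most one root.

The matrix $E$ is determined up to an orthogonal right factor and the addition of null vectors of $G$ to its columns. Neither change affects $x_+$. Indeed, $G$ can be singular only in Algorithm B, where $y^Tc$ vanishes to second order at $x$ for every null vector $y$. Thus the first iteration of either algorithm is a step rule of order $p$.

Applying either algorithm to the scaled problem is equivalent to applying it to the reference problem with

$$
\|y\|_G^2=\sum_{j=0}^p\|D^j(y^Tc)(x)\|_{\rm Fr}^2+\tau^2\|T^{-T}y\|^2. \tag{2.7}
$$

In particular, Algorithm B is invariant.

## 3. Local Convergence

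The analysis is carried out on a reference problem with constant $M$. For $x\ge0$ with $\|x-x^*\|\le R/M$, where $R\in(0,1]$, write

$$
u=x-x^*,\qquad \delta=\|u\|,\qquad t=\delta/R.
$$

**Definition 3.1.** A positive-semidefinite $G$ is *admissible at $x$*, with constants $(C_0,R)$, if the following hold for every $y$, with $\varphi=y^Tc$:

$$
\|y\|_G\le C_0\|y\|,\qquad \|\nabla\varphi(x)\|+R\|\nabla^2\varphi(x)\|\le C_0\|y\|_G, \tag{3.1}
$$

$$
|\varphi(x)-\nabla\varphi(x)^Tu|\le C_0t\delta\|y\|_G,\qquad \|\nabla\varphi(x)-\nabla^2\varphi(x)u-\nabla\varphi(x^*)\|\le C_0t^2\|y\|_G. \tag{3.2}
$$

It is shown first that an admissible matrix gives the correct active set and a quadratic estimate. Admissibility is then verified for each algorithm. In Lemmas 3.1–3.3, $G$ is admissible at $x$, and all constants depend only on $M$ and $C_0$. Put $Z=\hat J_{\mathcal F^*}$ and $Z_*=E^TJ^*_{\mathcal F^*}$.

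**Lemma 3.1.** *The following results hold.*

*(i) $\|\hat J\|=O(1)$, $\|Z-Z_*\|=O(t)$, and $\|\hat c-\hat Ju\|=O(t\delta)$.*

*(ii) For every $y$ there is a $v$ with $\|v\|=\|y\|_G$ such that $y^Tc(x)=v^T\hat c$, $J(x)^Ty=\hat J^Tv$, and $J^{*T}_{\mathcal F^*}y=Z_*^Tv$.*

*(iii) $\|c(x)\|\le C_0\|\hat c\|$, $\|J^*_{\mathcal F^*}a\|\le C_0\|Z_*a\|$ for all $a$, and $\|Z_*^\dagger\|\le C_0M$.*

*(iv) For every $s$ there is an $a=O(\|s\|)$ such that $Z^Ts=Z^TZa+O(t\|s\|)$.*

**Proof.** Part (i) follows by applying (3.1)–(3.2) to $y=Ev$, for which $\|y\|_G=\|v\|$.

For (ii), let $v=E^TGy$. Then $y-Ev$ is a null vector of $G$. By (3.1)–(3.2), the associated combination of constraints has zero value and gradient at $x$, and zero gradient at $x^*$.

The first two bounds in (iii) follow from (ii) by maximizing over unit vectors $y$. Any $z$ in the range of $Z_*^T$ can be written as $J^{*T}_{\mathcal F^*}y$ with $\|y\|\le M\|z\|$. By (ii), $z=Z_*^Tv$ with $\|v\|\le C_0M\|z\|$, which gives the third bound.

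For (iv), take $a=Z_*^\dagger s$. Then $Z_*^Ts=Z_*^TZ_*a$, and the result follows from (i) and (iii). ∎

**Lemma 3.2.** *If $\delta$ and $\|y-y^*\|$ are sufficiently small, then (2.2) gives $\mathcal A=\mathcal A^*$.*

**Proof.** Lemma 3.1(i) gives $\hat c=O(\delta)$, so $\hat r=O(\delta+\|y-y^*\|)$ is small. Lemma 3.1(iii) and (1.2) give $\delta=O(\hat r)$. It follows that $x_i\le\delta\le\hat r^{1/2}$ for $i\in\mathcal A^*$, and that $x_i\ge1/M-\delta>\hat r^{1/2}$ otherwise. ∎

From now on, $\mathcal A=\mathcal A^*$ and $\mathcal F=\mathcal F^*$. The next lemma measures progress by

$$
\Delta(x,y)=\|x-x^*\|+\|J^{*T}_{\mathcal F}(y-y^*)\|.
$$

This quantity is zero exactly when $x=x^*$ and $y$ is a multiplier for the problem with $x_{\mathcal A}$ fixed at zero.

**Lemma 3.3.** *There is an $\epsilon_1>0$ such that the following hold whenever $\delta\le\epsilon_1R$ and $\|y-y^*\|_G\le\epsilon_1R$, with $\theta=\theta(x,y)$.*

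*(i) $\theta=O(\Delta(x,y))$ and $\Delta(x,y)=O(\theta)$.*

*(ii) If $\mu=\theta/R>0$, then (2.4) is strictly convex, and*

$$
x_+\ge0,\qquad \|y_+-y\|_G=O(\theta),\qquad \Delta(x_+,y_+)=O(\theta^2/R).
$$

**Proof.** Let $v$ correspond to $y-y^*$ as in Lemma 3.1(ii), so that $\Delta=\delta+\|Z_*^Tv\|$. Abbreviate $H=H(x,y)$ and $\nabla L=\nabla L(x,y)$. Apply (3.1)–(3.2) to the second term of $L(\cdot,y)=L(\cdot,y^*)-(y-y^*)^Tc$, and Taylor's theorem to the first. As $[\nabla L(x^*,y^*)]_{\mathcal F}=0$ and $\delta^2+t^2\|v\|=O(t\delta)$, this gives

$$
\|H-H^*\|=O(\epsilon_1),\qquad [\nabla L-Hu]_{\mathcal F}=-Z_*^Tv+O(t\delta). \tag{3.3}
$$

Consequently, $\theta=O(\Delta)=O(\epsilon_1R)$ and $Z_*^Tv=O(\delta+\theta)$. By Lemma 3.1(iii), there is a $v'=O(\delta+\theta)$ with $Z_*^Tv'=Z_*^Tv$.

For small $\epsilon_1$, Definition 1.1(ii), Lemma 3.1 and (3.3) give a constant $C_1$ such that

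$$
a^TH_{\mathcal F}a+C_1\|Za\|^2\ge\|a\|^2/(2M)\quad\text{for all }a. \tag{3.4}
$$

Because $u_{\mathcal A}=x_{\mathcal A}$, Lemma 3.1(i) shows that $Zu_{\mathcal F}$ and $Z_*u_{\mathcal F}$ are $O(\theta+t\delta)$. Also, (3.3) gives $H_{\mathcal F}u_{\mathcal F}=Z_*^Tv'+O(\theta+t\delta)$. Setting $a=u_{\mathcal F}$ in (3.4), and using $\|u_{\mathcal A}\|\le\theta$, yields

$$
\delta^2=O\big((\delta+\theta)(\theta+t\delta)\big).
$$

Thus either $\delta\le\theta$ or $\delta=O(\theta+t\delta)$. As $t\le\epsilon_1$ is small, $\delta=O(\theta)$ in both cases. This proves (i), and shows that $v'=O(\theta)$.

For (ii), note that $t=O(\mu)$ and $\mu=O(\epsilon_1)$. By (3.4), the matrix $B=H_{\mathcal F}+Z^TZ/\mu$ has no eigenvalue below $1/(2M)$, so (2.4) is strictly convex. The $\mathcal A$-components of $x_+-x^*$ are zero. With $w=[x_+-x^*]_{\mathcal F}$, the optimality conditions are

$$
[\nabla L-Hu]_{\mathcal F}+H_{\mathcal F}w=Z^Tq,\qquad \mu q=-(\hat c-\hat Ju)-Zw. \tag{3.5}
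$$

Eliminating $q$ and using (3.3) gives

$$
Bw=Z^Ts+O(\mu\theta),\qquad s=v'-(\hat c-\hat Ju)/\mu=O(\theta).
$$

By Lemma 3.1(iv), $Z^Ts=\mu(B-H_{\mathcal F})a+O(\mu\theta)$ for some $a=O(\theta)$. Hence $B(w-\mu a)=O(\mu\theta)$, and so $w=O(\mu\theta)$. In particular, $x_+\ge0$.

The second equation in (3.5) now gives $q=O(\theta)$. The first, together with (3.3), gives $Z_*^T(v+q)=O(\mu\theta)$. The result follows because $\|y_+-y\|_G=\|q\|$ and $\Delta(x_+,y_+)=\|w\|+\|Z_*^T(v+q)\|$. ∎

**Theorem 3.1.** *There are positive $\epsilon$ and $C$, depending only on $M$, $n$ and $p$, with the following property. Let $T\in\mathcal T_K$, $x_0\ge0$, and*

$$
\|(x_0-x^*,y_0-y^*)\|\le\epsilon K^{-2/p}.
$$

*Then the subproblems of Algorithm A are strictly convex, and the algorithm either stops at $x^*$ or gives $\Delta_j=\Delta(x_j,y_j)\to0$ with*

$$
\Delta_{j+1}\le CK^{2/p}\Delta_j^2 .
$$

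*Its first step has radius at least $\epsilon K^{-2/p}$.*

**Proof.** Let $G$ be given by (2.7) at $x_0$. The inequalities

$$
K^{-2}\|y\|\le K^{-1}\|T^{-T}y\|\le\|y\|
$$

show that $\|y\|_G=O(\|y\|)$ and $\|y\|\le R^{-p}\|y\|_G$.

Let $\|y\|_G=1$ and $\varphi=y^Tc$. The derivatives of $\varphi$ of orders up to $p$ are at most one in norm at $x_0$, and $D^p\varphi$ is $MR^{-p}$-Lipschitz. Taylor expansion about $x_0$ gives

$$
\|D^i\varphi(x)\|=O(1+R^{-p}R^{p+1-i})=O(R^{1-i}),\qquad 1\le i\le p,
$$

on the ball $\|x-x^*\|\le R/M$. On this ball, therefore, $\nabla\varphi=O(1)$, $\nabla^2\varphi=O(R^{-1})$, and $\nabla^2\varphi$ has Lipschitz constant $O(R^{-2})$. (For $p\le2$, the bounds not covered by the display follow directly from Definition 1.1(i) and $\|y\|\le R^{-p}$.) As $\varphi(x^*)=0$, Taylor's theorem shows that $G$ is admissible throughout the ball, with $C_0$ depending only on $M$, $n$ and $p$.

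For small $\epsilon$, Lemma 3.2 gives $\mathcal A=\mathcal A^*$. Both $\Delta_0$ and $\|y_0-y^*\|_G$ are $O(\epsilon R)$. As long as Lemma 3.3 applies,

$$
\Delta_{j+1}\le C\Delta_j^2/R\le\tfrac12\Delta_j,\qquad \|y_{j+1}-y_j\|_G=O(\Delta_j).
$$

Summation gives $\|y_j-y^*\|_G=O(\epsilon R)$ uniformly in $j$, so the lemma applies at every iteration by induction. Finally, $\Delta_0\le(1+M)\|(x_0-x^*,y_0-y^*)\|$, and the bound on $\Delta_1$ implies (1.3) for small $\epsilon$. ∎

The multipliers of Algorithm A converge to a multiplier for the problem with $x_{\mathcal A}$ fixed at zero. Nothing is asserted about the signs of the associated bound multipliers.

For Algorithm B, the matrix $G(x)$ may tend to a singular limit. Its admissibility depends on the following number.

**Definition 3.2.** Let $W$ be the space of germs at $x^*$ of the functions $y^Tc$. Let $W_0$ be the subspace on which $\nabla\varphi(x^*)=0$ and $\nabla^2\varphi(x^*)=0$. The *second-order corank* of the constraints is $\dim W_0$.

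The second-order corank is at most $m-\operatorname{rank}J^*$.

**Lemma 3.4.** *Let $c$ be analytic near $x^*$, with second-order corank at most $k$. If $p\ge k+2$ and $\tau=0$, then there is a $C_0$ such that $G(x)$ is admissible at $x$, with constants $(C_0,1)$, for all $x$ near $x^*$.*

**Proof.** The bounds (3.1) are immediate. For $\varphi=y^Tc$, write $|\varphi|_x=\|y\|_{G(x)}$.

Fix a partial derivative of order $j\le2$. Its image on $W_0$ is a space of dimension at most $k$, consisting of analytic functions that vanish at $x^*$. Result A.1 therefore gives

$$
\|D^j\varphi_0(x)\|=O\Big(\sum_{i=1}^k\delta^i\|D^{i+j}\varphi_0(x)\|\Big),\qquad \varphi_0\in W_0,\quad j=0,1,2.
$$

Only derivatives of order at most $p$ occur. Using these bounds in the order $j=2,1,0$ gives

$$
\|D^j\varphi_0(x)\|=O(\delta^{3-j}|\varphi_0|_x). \tag{3.6}
$$

Let $W_1$ be a complement of $W_0$ in $W$. On $W_1$, the quantity $\nu(\varphi_1)=\|\nabla\varphi_1(x^*)\|+\|\nabla^2\varphi_1(x^*)\|$ is a norm. Up to a constant, it therefore bounds the derivatives of $\varphi_1$ of orders up to $p+1$ near $x^*$.

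Write $\varphi=\varphi_0+\varphi_1$. Then $|\varphi_0|_x\le|\varphi|_x+O(\nu(\varphi_1))$, and (3.6) gives

$$
\nu(\varphi_1)\le\|\nabla\varphi_1(x)\|+\|\nabla^2\varphi_1(x)\|+O(\delta\nu(\varphi_1))=O\big(|\varphi|_x+\delta\nu(\varphi_1)\big).
$$

For small $\delta$, both $\nu(\varphi_1)$ and $|\varphi_0|_x$ are thus $O(|\varphi|_x)$. The contribution of $\varphi_1$ to (3.2) is bounded by Taylor's theorem. The contribution of $\varphi_0$ is bounded term by term by (3.6). ∎

**Theorem 3.2.** *Let $(x^*,y^*)$ satisfy the SOSC. Suppose that $\nabla^2f$ is locally Lipschitz, that $c$ is analytic near $x^*$ with second-order corank at most $k$, and that $p\ge k+2$. Then there are positive $\epsilon$ and $C$ such that, for every nonsingular $T$ and every initial point with $x_0\ge0$ and $\|(x_0-x^*,y_0-y^*)\|\le\epsilon$, Algorithm B has strictly convex subproblems, can stop only at $x^*$, and satisfies*

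$$
\|x_{j+1}-x^*\|\le C\|x_j-x^*\|^2\le\tfrac14\|x_j-x^*\|.
$$

**Proof.** Consider one iteration with $\delta\le\epsilon$. Lemmas 3.2 and 3.4 give $\mathcal A=\mathcal A^*$, and here $R=1$ and $t=\delta$. Let $v_0=O(\epsilon)$ correspond to $y_0-y^*$ as in Lemma 3.1(ii). Then $b=b'-Z^Tv_0$, where $b'=[\nabla L(x,y^*)]_{\mathcal F}$ and $\|b'\|\le M\delta$. It follows that

$$
\|y(\mu)-y^*\|_G=\|(ZZ^T+\mu I)^{-1}(\mu v_0+Zb')\|\le\|v_0\|+\frac{M\delta}{2\sqrt\mu}. \tag{3.7}
$$

By Lemma 3.1(iv), $b=-Z^TZa+O(\delta)$ with $a=O(\epsilon)$. Substitution in (2.6) gives, for small $\epsilon$,

$$
\theta(x,y(\mu))\le C_2\delta+\tfrac12\mu\quad\text{for all }\mu>0. \tag{3.8}
$$

If $\delta=0$, there is no positive root and the algorithm stops.

Suppose that $\delta>0$. Let $C_3$ be a constant for which Lemma 3.3(i) gives $\delta\le C_3\theta$, and put $\mu_1=\delta/(2C_3)$. For $\mu\ge\mu_1$, the right side of (3.7) is $O(\sqrt\epsilon)$, so Lemma 3.3 applies. In particular, $\theta(x,y(\mu_1))\ge2\mu_1$. By (3.8) and continuity, the root exists and lies in $[\mu_1,2C_2\delta]$. Lemma 3.3(ii) now gives strict convexity, $x_+\ge0$, and $\|x_+-x^*\|=O(\delta^2)$. For small $\epsilon$, the argument may be repeated at $x_+$. ∎

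## 4. Lower Bounds

The bounds $x\ge0$ are inactive at the solutions of all the examples below.

### 4.1. Regularization by a power of the residual

The local step of [6] uses (1.1) with $\mu=\min(\mu_0,r^\gamma)$, where $\mu_0>0$ is fixed and $r$ is the residual of the problem as given. The classical choice corresponds to $\gamma=1$ and $\mu_0=\infty$.

**Theorem 4.1.** *Let $0<\gamma\le1$ and $K^2\mu_0\ge1$. On the reference problem with $f(x)=\frac12\|x-a\|^2$, $c(x)=x-a$ and $a=(2,2)$, this step has radius at most $\sqrt2\,K^{-1-2/\gamma}$.*

**Proof.** Here $(x^*,y^*)=(a,0)$. Let $s=K^{-1-2/\gamma}$, and take

$$
T=\operatorname{diag}(K,1/K),\qquad x=a+(s,0),\qquad y=(0,s).
$$

No bound is estimated to be active. The scaled residual is at least $Ks$, so $K^2\mu\ge1$. The subproblem is separable, and $d_2$ minimizes $-sd_2+\frac12d_2^2+d_2^2/(2K^2\mu)$. Hence $d_2\ge s/2>\sqrt2\,s/4$, which violates (1.3). ∎

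### 4.2. Arbitrary step rules

For $a\ge1$, consider the following problems in one variable. Each satisfies the SOSC at $x^*=a$, with a constant $M$ independent of $a$.

| Problem | $f(x)$ | $c(x)$ | $y^*$ |
|---|---|---|---|
| $Q_1(a)$ | $\frac14(x-a)^2$ | $\frac12(x-a)^2$ | $-\frac12$ |
| $Q_2(a)$ | $\frac12(x-a)^2$ | $x-a$ | $0$ |
| $P_p(a)$ | $0$ | $\big(x-a,\ (x-a)^2,\ \dots,\ (x-a)^{p+1}\big)$ | $0$ |

**Lemma 4.1.** *Let $0<s\le\frac12$.*

*(i) If $K\ge(2s)^{-1/2}$, every rule of order one has radius at most $2s$ on $Q_1(a)$ or on $Q_2(a+s)$.*

*(ii) There is a $C_p$ such that, if $K\ge C_ps^{-p/2}$, every rule of order $p$ has radius at most $s$ on $P_p(a)$ or on $P_p(a+2s)$.*

**Proof.** For (i), let $x=a+2s$ and $\sigma=(2s)^{1/2}$. Take $Q_1(a)$ with $y=-\frac12$ and $T=1/\sigma$, and take $Q_2(a+s)$ with $y=-s$ and $T=\sigma$. Both scaled problems have the data

$$
g=s,\qquad H=1,\qquad Tc=\sigma s,\qquad TJ=\sigma,\qquad T^{-T}y=-\sigma/2.
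$$

The rule therefore returns the same $x_+$ for both. The initial errors are $2s$ and $\sqrt2s$. If (1.3) held for both problems, the distance $s$ between their solutions would be at most $(2+\sqrt2)s/4$, which is false.

For (ii), evaluate at $x=a+s$ and $y=0$. In the coordinate $z$ centered at this point, the two problems have constraints $c_i=(z-\alpha)^i$, with $\alpha=\pm s$. Define

$$
\psi_0=s\big(1-(z/\alpha)^{p+1}\big),\qquad \psi_j=z^j-\alpha^j(z/\alpha)^{p+1},\quad j=1,\dots,p.
$$

These polynomials have degree at most $p+1$ and vanish at $\alpha$, so $\psi=Sc$ for some matrix $S$. Expansion in powers of $z-\alpha$ gives $\|S\|\le C_ps^{-p}$. Conversely,

$$
c_i=\frac{(-\alpha)^i}{s}\,\psi_0+\sum_{j=1}^{\min(i,p)}\binom ij(-\alpha)^{i-j}\psi_j,
$$

because the difference of the two sides is a multiple of $z^{p+1}$ that vanishes at $\alpha$. Thus $\|S^{-1}\|\le C_p$, after increasing $C_p$ if necessary, and $T=s^{p/2}S$ belongs to $\mathcal T_K$.

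The Taylor polynomial of order $p$ of $Tc$ at $z=0$ is $s^{p/2}(s,z,\dots,z^p)$ for both signs of $\alpha$. The rule returns the same point for both problems, and this point is at distance at least $s$ from one of the two solutions. ∎

**Theorem 4.2.** *Fix $n$ and $p\ge1$, and let $M$ be sufficiently large. The largest radius that a rule of order $p$ can guarantee on all reference problems with $n$ variables and constant $M$ is $\Theta(K^{-2/p})$ as $K\to\infty$. The bound $O(K^{-2/p})$ holds already for polynomial problems. For $p=1$, it holds for quadratic problems with a single constraint.*

**Proof.** Theorem 3.1 shows that a radius of this order is attained. For the converse, apply Lemma 4.1 with $s=(C_p/K)^{2/p}$ or $s=1/(2K^2)$. If $n>1$, append variables that appear only in objective terms $\frac12(x_i-1)^2$, and start them at their optimal values. ∎

### 4.3. Invariant step rules

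The radius of an invariant rule does not depend on $K$, so Lemma 4.1 applies for every $s$.

**Theorem 4.3.** *The following results hold.*

*(i) Every invariant rule of order one has radius zero on some quadratic problem with $n=m=1$ that satisfies the SOSC.*

*(ii) Let $k\ge0$. An invariant rule of order $p$ with positive radius on every reference problem whose constraints are analytic, with second-order corank at most $k$, exists if and only if $p\ge k+2$.*

*(iii) For every $p$, every invariant rule of order $p$ has radius zero on some $C^\infty$ problem that satisfies the SOSC and has second-order corank one.*

**Proof.** For (i), let $\rho(a)$ be the smaller of the radii on $Q_1(a)$ and $Q_2(a)$. Lemma 4.1(i) gives

$$
\min(\rho(a),\rho(b))\le2(b-a)\quad\text{for}\quad 1\le a<b\le\tfrac32.
$$

Each set $\{a\in[1,\frac32]:\rho(a)>1/j\}$ is therefore finite. Hence $\rho(a)=0$ for all but countably many $a$ in this interval.

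For (ii), sufficiency is Theorem 3.2. If $p\le k+1$, then $P_p(a)$ belongs to the class, because its second-order corank is $p-1$. The preceding argument, with Lemma 4.1(ii), gives an $a$ for which the radius is zero.

For (iii), choose an even $C^\infty$ function $\psi$ that vanishes to infinite order at zero and equals a positive constant on each interval $I_j=(4^{-j},2\cdot4^{-j})$, $j\ge1$. A sum of disjoint bumps with heights $\exp(-4^j)$ has these properties. Let $f=0$, $c(x)=(x-a,\psi(x-a))$ and $y^*=0$.

Suppose that the radius is positive for every $a\in[1,2]$. By Baire's theorem, there is an $\eta>0$ such that the values of $a$ with radius greater than $\eta$ are dense in some interval. Choose two such values $a<b$ with $(b-a)/2<\eta$ and $(b-a)/2\in I_j$ for some $j$. Near their midpoint, the two constraint vectors are $(x-a,\beta)$ and $(x-b,\beta)$, where $\beta>0$ is constant. They differ by a constant nonsingular matrix. With $y=0$, the rule returns the same point for both problems, and (1.3) fails for one of them. ∎

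### 4.4. Methods that use many evaluations

Now let a method evaluate the scaled problem at any points that it chooses, obtaining all existing derivatives of $f$ and $Tc$ there. It may have unlimited memory, may be randomized, and knows $M$, $p$, $K$ and a bound $\delta$ on $\|(x_0-x^*,y_0-y^*)\|$.

Let $N(\delta,K)$ be the least number of evaluations with which some method returns a point within $\delta/4$ of $x^*$ with probability at least $\frac12$. The method must do so for every reference problem with $n$ variables and constant $M$, every $T\in\mathcal T_K$, and every such initial point. The lower bounds below use the hidden-bump argument familiar from global optimization (see Nemirovsky and Yudin [13]).

**Theorem 4.4.** *Let $p\ge2$, $K\ge2$ and $0<\delta\le1$. There is an $M_p$, depending only on $p$, such that the following hold for $M\ge M_p$.*

*(i) $N(\delta,K)\ge\frac14\big(\delta^pK^2/4\big)^{n/(p+1)}$, even if $m=n+1$.*

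*(ii) If $\delta\ge K^{-2/p}$, then $N(\delta,K)\ge\frac12e^{3n/8}-1$, even if $m=2n$ and $T$ is positive and diagonal.*

*(iii) If $\delta$ is below a threshold that depends only on $M$, then $N(\delta,K)\le C(1+\delta^pK^2)^{n/(p+1)}$, where $C$ depends only on $M$, $n$ and $p$.*

*In (i) and (ii), the initial multiplier is exact and the Jacobian has rank $n$ everywhere.*

**Proof.** Fix a $C^\infty$ function $\beta$ that equals zero on $(-\infty,\frac14]$ and one on $[1,\infty)$. For $a\in\mathbb R^n$ and $h>0$, put

$$
w(x)=\beta(\|x-a\|^2/h^2).
$$

Then $\|D^jw\|=O(h^{-j})$, with constants independent of $n$. In both constructions, $f=0$, $y_0=y^*=0$, $x_0=(2,\dots,2)$, and $x^*=a$ with $\|a-x_0\|\le\delta$.

The reference constraints will consist of $x-a$ together with functions that vanish near $a$. Thus the SOSC and conditions (ii)–(iii) of Definition 1.1 hold, and only the derivative bounds need to be checked.

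For (i), let $h^{p+1}=4\delta/K^2\le1$, and define

$$
c(x)=\begin{pmatrix}x-a\\ h^{p+1}w(x)\end{pmatrix},\qquad
T=\frac2K\begin{pmatrix}I&(a-x_0)/\delta\\0&1\end{pmatrix}\begin{pmatrix}I&0\\0&K^2/4\end{pmatrix}.
$$

The derivatives of $c$ of orders $1,\dots,p+1$ are bounded in terms of $p$. The first matrix factor and its inverse have norm at most two, so $T\in\mathcal T_K$. Moreover,

$$
Tc(x)=\frac2K\begin{pmatrix}x-a+(a-x_0)w(x)\\ \delta\,w(x)\end{pmatrix}.
$$

For $\|x-a\|>h$, this equals $(2/K)(x-x_0,\delta)$, which does not depend on $a$.

Let $a$ be uniformly distributed in the ball of radius $\delta$ about $x_0$. Fix the random choices of the method, and run it on the function $(2/K)(x-x_0,\delta)$. This determines at most $N$ evaluation points and an output. On the actual problem the run is the same, unless $a$ is within $h$ of one of these evaluation points. The probability of success is therefore at most $N(h/\delta)^n+4^{-n}$. The same bound holds after averaging over the random choices. It must be at least $\frac12$, so $N\ge\frac14(\delta/h)^n$, which is (i).

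For (ii), let $s=\delta/\sqrt n$ and $h=\delta/2$, and let $\alpha=a-x_0$ be uniformly distributed on $\{-s,s\}^n$. Define the $2n$ affine functions

$$
\ell_{i,\sigma}(x)=[x-x_0]_i-\sigma s,\qquad i=1,\dots,n,\quad \sigma=\pm1.
$$

If $\sigma s=\alpha_i$, let $c_{i,\sigma}=\ell_{i,\sigma}$, with scale factor $1/K$. Otherwise, let $c_{i,\sigma}=K^{-2}\ell_{i,\sigma}w$, with scale factor $K$.

The constraints of the first kind form the vector $x-a$. Those of the second kind form $K^{-2}(x-a+2\alpha)w(x)$, whose $j$th derivative is $O(K^{-2}\delta^{1-j})$. This is bounded in terms of $p$ for $1\le j\le p+1$, because $K^{-2}\le\delta^p$. For $\|x-a\|>h$, the scaled constraints equal $\ell_{i,\sigma}/K$ and do not depend on $a$.

For a fixed $z$, the inequality $\|\alpha-z\|\le\delta/2$ implies that $z\ne0$ and

$$
z^T\alpha\ge\tfrac12\big(\|z\|^2+\tfrac34\delta^2\big)\ge\tfrac{\sqrt3}2\,\delta\|z\|.
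$$

By Hoeffding's inequality, this has probability at most $e^{-3n/8}$. The argument used for (i) bounds the probability of success by $(N+1)e^{-3n/8}$, which proves (ii).

For (iii), assume that $\delta\le1/(2M)$. Let $\nu\in(0,1)$ and $h^{p+1}=\nu\delta/(2MK^2)$. Evaluate at $x_0$, and on an $h$-net of the ball $\|x-x_0\|\le\delta$ consisting of at most $(1+2\delta/h)^n$ points of that ball. Within distance $h$ of a net point, the Taylor polynomial of order $p$ of $Tc$ has error at most $KMh^{p+1}$.

Let $X$ be the set of $x\ge0$ in the ball for which the polynomial from some net point within distance $h$ has norm at most $KMh^{p+1}$ at $x$. The set $X$ is compact and contains $x^*$. On $X$,

$$
\|c(x)\|\le2MK^2h^{p+1}=\nu\delta.
$$

Return a minimizer $\bar x$ over $X$ of the quadratic Taylor polynomial of $L(\cdot,y_0)$ at $x_0$. This polynomial has error at most $M\delta^3$ on the ball, so $L(\bar x,y_0)\le f(x^*)+2M\delta^3$. As $\|y_0-y^*\|\le\delta$, the second inequality in (1.2) gives

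$$
\|\bar x-x^*\|^2\le M(2M\delta+\nu+M\nu^2)\,\delta^2 .
$$

This is at most $\delta^2/16$ when $\nu$ and $\delta$ are small in terms of $M$. For such a fixed $\nu$, the size of the net gives the stated bound. ∎

## 5. Conclusions

At a nondegenerate solution, conventional SQP is indifferent to the scaling of the equality constraints. Without a constraint qualification, no step based on the same data can have this property and remain locally contracting.

Under the smoothness assumed in [6], a scaling uncertainty $K$ can reduce the radius of the step used there to $O(K^{-1-2/\gamma})$. When $K$ is known, the radius can be raised to order $K^{-2}$ with the same derivatives, and to order $K^{-1}$ with the individual constraint Hessians. Both orders are optimal. Beyond the second radius, the worst-case cost of a fixed error reduction grows like $(K\delta)^{2n/3}$, whatever the method. For analytic constraints, the dependence on $K$ can be removed with $k+2$ derivatives, and in general not with fewer.

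Algorithms A and B show that these limits are attained. They have not been combined with a line search, their constants depend on $n$, and Theorem 3.2 concerns only the primal iterates. Theorem 4.4 counts evaluations and not arithmetic operations.

## A. An Inequality for Spaces of Analytic Functions

For $k=1$, the following result is the inequality of Bochnak and Łojasiewicz [1]. Lemma 3.4 needs a constant that is uniform over a linear space, and this requires higher derivatives.

The proof combines a Wronskian-type argument with the curve selection lemma [12]. That lemma states that if a point lies in the closure of a semianalytic set $\Sigma$, then there is a curve, analytic near $s=0$, that starts at the point and lies in $\Sigma$ for all small $s>0$.

**Result A.1.** *Let $U$ be a linear space, of dimension at most $k$, of real-analytic functions that are defined near $0\in\mathbb R^n$ and vanish at $0$. There are a constant $C$ and a neighborhood of $0$ on which*

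$$
|\psi(x)|\le C\sum_{i=1}^k\|x\|^i\,\|D^i\psi(x)\|\quad\text{for all }\psi\in U. \tag{A.1}
$$

**Proof.** Assume that $U\ne\{0\}$, and let $\psi_\lambda$ be the element with coordinates $\lambda$ in a fixed basis. Define the semianalytic set

$$
\Sigma=\Big\{(x,\lambda,\eta):\ \|\lambda\|=1,\ \ \eta>0,\ \ \sum_{i=1}^k\|x\|^{2i}\|D^i\psi_\lambda(x)\|_{\rm Fr}^2<\eta\,\psi_\lambda(x)^2\Big\}.
$$

If the result is false, the closure of $\Sigma$ contains a point $(0,\lambda_0,0)$. Choose an analytic curve $(x(s),\lambda(s),\eta(s))$ that starts there and lies in $\Sigma$ for small $s>0$. For these $s$, $\psi_{\lambda(s)}(x(s))\ne0$, and hence $x(s)\ne0$.

The germs $\psi(x(s))$, with $\psi\in U$, form a space $V$ of dimension $l$, where $1\le l\le k$. They all vanish at $s=0$. By elimination, $V$ has a basis

$$
h_j(s)=s^{n_j}(1+O(s)),\qquad 1\le n_1<\dots<n_l.
$$

Let $\mathcal D=s\,d/ds$. For $h=\sum_j\kappa_jh_j$,

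$$
\mathcal D^ih(s)=\sum_{j=1}^l\big(n_j^i+O(s)\big)\,\kappa_js^{n_j},\qquad i=1,\dots,l.
$$

The matrix $(n_j^i)$ is nonsingular, because the $n_j$ are distinct and nonzero. For small $s>0$, these equations may be solved for the numbers $\kappa_js^{n_j}$ with a uniformly bounded inverse. Therefore

$$
|h(s)|\le C'\sum_{i=1}^l|\mathcal D^ih(s)|\quad\text{for all }h\in V. \tag{A.2}
$$

As $x(s)$ is analytic and not identically zero, $\|\mathcal D^ix(s)\|=O(\|x(s)\|)$ for each $i$. The chain rule gives

$$
|\mathcal D^i(\psi\circ x)(s)|\le C''\sum_{j=1}^i\|x(s)\|^j\,\|D^j\psi(x(s))\|,
$$

with $C''$ independent of $\psi$. Together with (A.2), this proves (A.1) along the curve, with a single constant for all $\psi\in U$. Taking $\psi=\psi_{\lambda(s)}$ at each fixed $s$ contradicts $\eta(s)\to0$. ∎
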